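# Exact Kiefer–Wolfowitz Limits in the Plane and the Up-Right Matching Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat{\mathbb F}_n$ be the distribution function of the maximum likelihood estimator of a density on the unit square that decreases in both coordinates, and let $\mathbb F_n$ be the empirical distribution function. We show that $\sqrt n(\log n)^{-3/4}(\hat{\mathbb F}_n-\mathbb F_n)$ has a nonrandom almost sure limit on the open square in two cases: when the density is positive and $C^1$ with negative partial derivatives on the closed square, and when it is uniform. Both limits are explicit up to one universal constant $\gamma$, whose numerical value we do not determine. The main step is to prove that $\gamma$ exists. The discrepancy of $n$ uniform points over lower sets is asymptotic to $\gamma n^{-1/2}(\log n)^{3/4}$, and a maximum up-right matching of two independent uniform samples leaves $(\sqrt2\gamma+o(1))\sqrt n(\log n)^{3/4}$ points of each unmatched. As an application, we show that the bivariate test of monotonicity based on $\|\hat{\mathbb F}_n-\mathbb F_n\|_p$ and calibrated at the uniform distribution has asymptotic size one.

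**MSC:** 62G07, 62G10, 62G20, 60D05, 60F15.

**Keywords:** Grenander estimator, Kiefer–Wolfowitz theorem, lower layers, up-right matching, test of monotonicity.

## 1. Introduction

Consider i.i.d. observations $X_1,X_2,\ldots$ with a decreasing density $f$. Write $\mathbb F_n$ for the empirical distribution function, $\hat f_n$ for the maximum likelihood estimator among decreasing densities, and $\hat{\mathbb F}_n$ for its distribution function. On the real line there are two regimes. If $f$ is positive and $C^1$ on its support $[0,1]$ with $f'<0$, the theorem of Kiefer and Wolfowitz (1976) gives
$$\|\hat{\mathbb F}_n-\mathbb F_n\|_\infty=O\big((\log n/n)^{2/3}\big)\quad\text{almost surely}.$$
If $f$ is constant and positive on an interval, $\sqrt n(\hat{\mathbb F}_n-\mathbb F_n)$ has a nondegenerate weak limit (Beare and Fang, 2017). Fang (2019) builds a test on this contrast: his KW-selection reads the regime off the size of $\hat{\mathbb F}_n-\mathbb F_n$. He also points out that related tests lack such a theorem.

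This paper finds the limits in the strictly decreasing and the uniform regimes for bivariate data. Here "decreasing" refers to the coordinatewise order, and intervals $[0,x]$ are replaced by *lower sets*, the sets with decreasing indicator functions. The analysis therefore runs through an old problem in discrepancy theory.

Take two independent uniform samples of size $n$ in the unit square, with empirical measures $\mathbb P_n$ and $\mathbb P_n'$. Match as many points of the second sample as possible to distinct points of the first that lie above and to their right (Karp, Luby and Marchetti-Spaccamela, 1984). By Hall's theorem, the number of points of each sample left over is
$$M_n=n\sup_{A\text{ lower}}\{\mathbb P_n(A)-\mathbb P_n'(A)\}.$$
Dudley (1982) showed that the lower sets in the plane are too many for a central limit theorem. The exact order is due to Shor (1986), Leighton and Shor (1989), and Rhee and Talagrand (1988).

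**Theorem 1.1.** $EM_n\asymp\sqrt n(\log n)^{3/4}$.

Our first result is that the ratio of the two sides converges. To our knowledge this has not been proved before. Superadditivity alone does not give it, because joining independent copies loses the logarithmic factor. We use a monotonicity property of the passage from one scale to the next. The same argument gives a strong law for the discrepancy over lower sets under every continuous density on the closed square.

Our second group of results gives the almost sure limit of $\sqrt n(\log n)^{-3/4}(\hat{\mathbb F}_n-\mathbb F_n)$ for positive $C^1$ densities with negative partial derivatives, and for the uniform density. The two regimes have the same rate, both limits are nonrandom, and their ratio is explicit.

The closest precedent for the first result is Otto, Palmieri and Wagner (2025). They obtain a limiting constant for curves in a Brownian potential under a quadratic energy, a linearized relative of our problem. Coarse graining curves to polygons and exploiting the scaling of the noise are ideas we share with that work. Our curves obey a hard slope constraint, and their effective energy changes with the scale. For the different problem of planar matching with quadratic cost, the constant was found by Ambrosio, Stra and Trevisan (2019).

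On the statistical side, Durot and Tocquet (2003), Balabdaoui and Wellner (2007) and Durot and Lopuhaä (2014) extend the Kiefer–Wolfowitz theorem within one dimension. The multivariate estimator goes back to Robertson (1967) and Polonik (1998). Gao and Wellner (2007) bound its Hellinger error, and Han, Wang, Chatterjee and Samworth (2019) and Han (2021) bound the risk of its regression counterpart. These multivariate results give rates rather than limits.

Throughout, $Q\equiv(0,1)^2$, $\mathbf 1\equiv(1,1)$, $P$ is the law of $X_1$, $\nu_n\equiv\mathbb P_n-P$, and
$$r_n\equiv n^{-1/2}(\log n)^{3/4}.$$
Suprema over $A$ range over lower sets. We write $|\cdot|$ for the area of a set and for the $\ell^1$ norm of a vector, and $\|\cdot\|_p$ for the $L^p(Q)$ norm. Constants $C$ may depend on $f$ and change between lines.

Section 2 states the limit theorems, Section 3 applies them to testing, and Section 4 concludes. The proofs are in Appendix A.

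## 2. The Limit Theorems

We begin with the discrepancy, for which $f$ need not be monotone.

**Assumption 2.1.** $X_1,X_2,\ldots$ are i.i.d. in $Q$, with a density $f$ that is continuous on $[0,1]^2$.

Let $\mathcal H$ be the set of 1-Lipschitz functions $h$ on $[0,1]$ with $h(0)=h(1)=0$. The curves $t\mapsto(t+h(t),1-t+h(t))$ are the monotone paths from $(0,1)$ to $(1,0)$. Define
$$\mathcal L_f(h)\equiv\int_0^1\sqrt{f\big(t+h(t),1-t+h(t)\big)\,\big(1-h'(t)^2\big)}\,dt,\qquad J(f)\equiv\sup_{h\in\mathcal H}\mathcal L_f(h).$$
This functional also governs longest monotone subsequences (Deuschel and Zeitouni, 1995). For the uniform density, $J(f)=1$.

**Theorem 2.1.** *There is a universal constant $\gamma\in(0,\infty)$ with the following properties.*

*(i) $M_n/(nr_n)\to\sqrt2\,\gamma$ almost surely and in mean.*

*(ii) Under Assumption 2.1, $r_n^{-1}\sup_A|\mathbb P_n(A)-P(A)|\to\gamma J(f)$ almost surely.*

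We turn to the estimator. The next condition is the bivariate form of the hypothesis of Kiefer and Wolfowitz.

**Assumption 2.2.** On $[0,1]^2$, $f$ is positive and continuously differentiable, with $\partial_1f<0$ and $\partial_2f<0$.

Under this assumption, set
$$\Lambda_1\equiv\frac12\sqrt{f\,\frac{\partial_2f}{\partial_1f}},\qquad \Lambda_2\equiv\frac12\sqrt{f\,\frac{\partial_1f}{\partial_2f}},$$
$$\Xi_f(x)\equiv\int_0^{x_2}\Lambda_1(x_1,s)\,ds+\int_0^{x_1}\Lambda_2(s,x_2)\,ds .$$

**Theorem 2.2.** *If Assumptions 2.1 and 2.2 hold, then almost surely*
$$r_n^{-1}(\hat{\mathbb F}_n-\mathbb F_n)\to2^{-3/4}\gamma\,\Xi_f$$
*uniformly on compact subsets of $Q$, and $r_n^{-1}\|\hat{\mathbb F}_n-\mathbb F_n\|_p\to2^{-3/4}\gamma\|\Xi_f\|_p$ for every $p\in[1,\infty]$.*

The estimator moves the empirical mass down and to the left. The proof shows that the local average of this flow is $2^{-3/4}\gamma r_n(\Lambda_1,\Lambda_2)$, and $\Xi_f(x)$ is the flux of that field into the rectangle $(0,x]$. The factor $2^{-3/4}$ appears because the flow is determined within squares of side about $\sqrt{r_n}$. These contain $n^{1/2+o(1)}$ observations, so only half of $\log n$ counts.

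For the uniform density there is no such localization. Define
$$u_0(x)\equiv\frac{1-x_1-x_2}{2\sqrt{x_1(1-x_1)\,x_2(1-x_2)}},$$
$$\Xi_0(x)\equiv\sqrt{x_1(1-x_1)}\,\arcsin\sqrt{x_2}+\sqrt{x_2(1-x_2)}\,\arcsin\sqrt{x_1}.$$

**Theorem 2.3.** *If the observations are i.i.d. uniform on $Q$, then almost surely*
$$r_n^{-1}(\hat f_n-1)\to\gamma u_0$$
*in $L^1(Q)$ and uniformly on compact subsets of $Q$, and $r_n^{-1}(\hat{\mathbb F}_n-\mathbb F_n)\to\gamma\,\Xi_0$ uniformly on $Q$.*

On the line, the corresponding limit of $\sqrt n(\hat f_n-1)$ is the random slope of the concave majorant of a Brownian bridge (Groeneboom, 1985). In the plane it is a fixed function whose level curves are hyperbolas. Since $\mathbb F_n$ is within $o(r_n)$ of the true distribution function $F$, both theorems also hold with $F$ in place of $\mathbb F_n$.

## 3. Testing Monotonicity

Fix $p\in[1,\infty]$ and $\alpha\in(0,1)$, and consider the null hypothesis that $f$ is decreasing. Univariate tests based on $\hat{\mathbb F}_n-\mathbb F_n$ commonly take their critical values from the flat case, which is least favorable there (Durot, 2003; Kulikov and Lopuhaä, 2008; Beare, 2021). The bivariate analog rejects when $\|\hat{\mathbb F}_n-\mathbb F_n\|_p$ exceeds its exact $1-\alpha$ quantile under the uniform distribution on $Q$.

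**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. The rejection probability of this test tends to one if $\|\Xi_f\|_p>2^{3/4}\|\Xi_0\|_p$, and to zero if $\|\Xi_f\|_p<2^{3/4}\|\Xi_0\|_p$. The same holds under any sequence of laws contiguous to $P^n$.*

The criterion does not involve $\gamma$. For an example, take
$$f(x)=1+\epsilon_1(\tfrac12-x_1)+\epsilon_2(\tfrac12-x_2),\qquad \epsilon_1,\epsilon_2>0,\quad\epsilon_1+\epsilon_2\le1 .$$
Then $\Xi_f(x)\ge x_2\sqrt{\epsilon_2/(8\epsilon_1)}$. When $\epsilon_2/\epsilon_1$ is large, the test rejects this true null with probability tending to one, however close $f$ is to the uniform density.

The example also rules out a KW-selection based on this statistic. No threshold sequence can, with probability tending to one, lie below the statistic under uniformity and above it for every $f$ satisfying Assumption 2.2.

## 4. Conclusion

One constant governs up-right matching, the discrepancy over lower sets, and the bivariate Grenander estimator in the two regimes treated here. Its value remains open. So do the fluctuations around our limits, and the limits for densities that have both flat and strictly decreasing parts.

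## Appendix A: Proofs of Main Results

Two auxiliary results are placed at the end: a concentration bound (Lemma A.1) and a property of the estimator (Lemma A.2).

Rectangles have sides parallel to the axes. For a rectangle $R$, let $R^-$ be the triangle under its falling diagonal. For a signed measure $\mu$, put
$$\mathcal E(\mu,R)\equiv\sup_A\mu(A\cap R)-\mu(R^-).$$

In the coordinates $x=(t+s,1-t+s)$, each lower set of $Q$ is bounded by the graph of some $h\in\mathcal H$. Let $A_h\equiv\{x\in Q:s\le h(t)\}$, so that $|A_h|=\frac12+2\int h$. Let $\mathcal H_N$ consist of the $g\in\mathcal H$ that are linear between the knots $i/N$. The $i$th edge of $g$ is the falling diagonal of a rectangle $R_i(g)$ of area $(1-g'^2)/N^2$.

Call a lower set *pinned to $g$* if its boundary function agrees with $g$ at the knots. Such a set agrees with $A_g$ outside the rectangles, and it can be chosen separately inside each of them. Hence
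$$\sup_{A\text{ pinned to }g}\mu(A)=\mu(A_g)+\sum_{i=1}^N\mathcal E(\mu,R_i(g)),\tag{A.1}$$
up to the mass on the sides of the rectangles. Almost surely, our random measures have at most two atoms on any line. Boundary conventions thus affect $O(1)$ atoms per rectangle or triangle, which is absorbed by every error term below.

**Proof of Theorem 2.1.** Take a Poisson process of intensity $m$ on $Q$. In *model 1*, $\zeta$ is its counting measure minus $m$ times Lebesgue measure. In *model 2*, $\zeta$ is the signed counting measure obtained by giving the points independent fair signs. In either model, put
$$T(m)\equiv E\sup_A\zeta(A),\qquad\tau(\ell)\equiv e^{-\ell/2}T(e^\ell),$$
with a subscript for the model when needed. Rescaling the axes shows that $E\,\mathcal E(\zeta,R)=T(m|R|)$.

*Step 1: Preliminary bounds.* By Jensen's inequality, $T$ is nondecreasing and $T_1(m)\le T_2(2m)$. Taking complements and reflecting the square gives $T_2(2m)\le2T_1(m)$. Also $|T_2(2n)-EM_n|\le2\sqrt n$. So Theorem 1.1 gives, in both models,
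$$\tau(\ell)\asymp\ell^{3/4}\qquad(\ell\ge1).\tag{A.2}$$
Placing $j$ squares along the falling diagonal gives $T(j^2m)\ge jT(m)$. With $j=\lfloor e^{(\ell'-\ell)/2}\rfloor$, we obtain
$$\tau(\ell')\ge(1-e^{-(\ell'-\ell)/2})\,\tau(\ell)\qquad\text{for all real }\ell\le\ell'.\tag{A.3}$$

*Step 2: A recursion across scales.* Let $W$ be Gaussian white noise on $Q$, and write $W(g)\equiv W(A_g)-W(A_0)$. Let $2\le N\le m^{1/16}$ and $L\equiv2\log N$. We claim that
$$\tau(\log m)=E\sup_{g\in\mathcal H_N}\Big\{W(g)+\int_0^1\sqrt{1-g'^2}\;\tau\big(\log m-L+\log(1-g'^2)\big)\,dt\Big\}+O(\sqrt{\log m}),\tag{A.4}$$
where the integrand is zero if $|g'|=1$.

Apply (A.1) to $\zeta/\sqrt m$ and maximize over $g$. By Lemma A.1, replacing all $N$ terms $\mathcal E$ by their means costs $O(\sqrt{\log m})$ in expectation, uniformly in $g$. The sum of the means is the integral in (A.4).

It remains to replace $\zeta(A_g)/\sqrt m$ by $W(A_g)$. Round the knot values of $g$ down to multiples of $N^{-2}$. The result $g^\circ$ lies in $\mathcal H_N$, and $A_g\setminus A_{g^\circ}$ consists of at most $2N$ triangles of area at most $2N^{-3}$. Uniformly in $g$, these contribute $O(\sqrt{\log m})$ in expectation to $\zeta/\sqrt m$, by Lemma A.1. They contribute $O(N\sqrt{N^{-3}\log N})=O(1)$ to $W$, by Dudley's entropy bound.

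The edges of all rounded polygons lie on $O(N^4)$ lines, which cut $Q$ into $O(N^8)$ cells. By the $L^1$ Berry–Esseen bound (Esseen, 1958), on each cell $D$ we can couple $\zeta(D)$ and $\sqrt m\,W(D)$ with $E|\zeta(D)-\sqrt m\,W(D)|\le C$. Doing so independently across cells costs $O(N^8/\sqrt m)=O(1)$. Since $EW(A_0)=0$, this proves (A.4).

Now define, for $\sigma>0$,
$$\Phi_N(\sigma)\equiv E\sup_{g\in\mathcal H_N}\Big\{W(g)+\sigma\int_0^1\sqrt{1-g'^2}\,dt\Big\}.$$
This function is the same for both models. Let $w\equiv\sqrt L$. For large $L$ and $L^{1.1}\le\ell\le L^2$,
$$\tau(\ell+L-w)-C\sqrt\ell\ \le\ \Phi_N(\tau(\ell))\ \le\ \tau(\ell+L+w)+C\sqrt\ell .\tag{A.5}$$

For the first inequality, take $\log m=\ell+L-w$ in (A.4). The argument of $\tau$ in the integral is at most $\ell-w$, so by (A.3) its value is at most $\tau(\ell)+1$.

For the second, take $\log m=\ell+L+w$. Where $1-g'^2\ge e^{-w/2}$, the argument is at least $\ell+w/2$, so the value is at least $\tau(\ell)-1$. Elsewhere $\sqrt{1-g'^2}\,\tau(\ell)\le1$.

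*Step 3: Monotonicity.* We show that
$$\Psi_N(\sigma)\equiv\sigma^{1/3}\{\Phi_N(\sigma)-\sigma\}\quad\text{is nonnegative and nondecreasing in }\sigma.\tag{A.6}$$
Nonnegativity follows by taking $g=0$. Let $\sigma\le\sigma'$ and $\theta\equiv(\sigma/\sigma')^{2/3}\le1$, so that $\sigma'\theta^2=\sigma\sqrt\theta$. If $g\in\mathcal H_N$, then $\theta g\in\mathcal H_N$. The map $s\mapsto\theta s$ multiplies areas by $\theta$, so the processes $W(\theta g)$ and $\sqrt\theta\,W(g)$ have the same law. Convexity of $q\mapsto1-\sqrt{1-q}$ gives
$$1-\sqrt{1-\theta^2g'^2}\le\theta^2\big(1-\sqrt{1-g'^2}\big).$$
Therefore
$$\Phi_N(\sigma')-\sigma'\ge E\sup_g\Big\{\sqrt\theta\,W(g)-\sigma'\theta^2\int_0^1\big(1-\sqrt{1-g'^2}\big)dt\Big\}=\sqrt\theta\,\{\Phi_N(\sigma)-\sigma\},$$
which is (A.6).

*Step 4: Convergence.* Put
$$U\equiv\tau^{4/3},\qquad\Delta(x)\equiv\frac{U(2x)-U(x)}{x}.$$
By (A.2), $\Delta$ is bounded on $[1,\infty)$. We claim that for large $x$ and any two models $i,j$,
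$$\Delta_i(x)\le\Delta_j(y)+Cx^{-0.1}\qquad\text{whenever }x^{1.01}\le y\le x^{1.05}.\tag{A.7}$$
Choose $N$ with $|L-x^{0.9}|\le1$, and set $\sigma\equiv x^{0.755}$ and $\psi\equiv\Psi_N(\sigma)$. By (A.2), in both models $\tau\le\sigma$ on $[x,3x]$ and $\tau\ge\sigma$ on $[y,2y]$. By (A.3), $U(\ell')\ge U(\ell)-1$ whenever $1\le\ell\le L^2$ and $\ell'\ge\ell+w$.

For $\ell\in[y,2y]$, (A.5) and (A.6) give
$$\tau(\ell+L+w)\ge\tau(\ell)+\psi\,\tau(\ell)^{-1/3}-C\sqrt\ell .$$
By convexity of the power $4/3$,
$$U(\ell+L+w)\ge U(\ell)+\tfrac43\psi-Cy^{3/4}.$$
Iterate this $\lfloor y/(L+w)\rfloor-1$ times from $y$, ending below $2y-w$. The number of steps is $(1+O(x^{-0.1}))\,y/L$, and $y^{3/4}/L\le Cx^{-0.1}$. As $\Delta$ is bounded, we find first that $\psi\le CL$, and then that
$$\Delta_j(y)\ge\frac{4\psi}{3L}-Cx^{-0.1}.$$

For $\ell\in[x,3x]$, (A.5) and (A.6) give $\tau(\ell+L-w)\le\tau(\ell)+d$, where
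$$d=\psi\,\tau(\ell)^{-1/3}+C\sqrt\ell\le CLx^{-1/4}.$$
By Taylor's theorem,
$$U(\ell+L-w)\le U(\ell)+\tfrac43\psi+Cx^{3/4}+CL^2/x .$$
Iterate this $\lceil x/(L-w)\rceil+1$ times from $x$, ending above $2x+w$. We get $\Delta_i(x)\le4\psi/(3L)+Cx^{-0.1}$, and (A.7) follows.

Every $y\ge x^{1.01}$ can be reached from $x$ by repeatedly raising to a power in $[1.01,1.01^2]$. Hence
$$\Delta_i(x)\le\liminf_{y\to\infty}\Delta_j(y)+C\sum_{k\ge0}x^{-0.1\cdot1.01^k}.$$
The sum tends to zero as $x\to\infty$, so $\limsup\Delta_i\le\liminf\Delta_j$ for all $i,j$. Thus $\Delta_1$ and $\Delta_2$ converge to a common limit. Summing $U(2x)-U(x)$ over dyadic scales shows that $U(x)/x$ has the same limit, which is positive by (A.2). Call it $\gamma^{4/3}$. In both models,
$$T(m)\sim\gamma\sqrt m\,(\log m)^{3/4}.\tag{A.8}$$

*Step 5: Conclusion.* By (A.8) for model 2, $EM_n\sim\sqrt2\gamma nr_n$. Moving one point changes $M_n$ by at most one. The bounded differences inequality and the Borel–Cantelli lemma now give (i).

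For (ii), (A.8) and monotonicity give $T_1(nv)/(nr_n)\to\gamma\sqrt v$ uniformly for bounded $v\ge0$. Let $\eta_N$ be the largest oscillation of $\sqrt f$ on a rectangle with sides at most $2/N$. Note that $\sum_i\sqrt{|R_i(g)|}\le1$ and that $A_g$ is a union of $O(N)$ triangles. By (A.1) and Lemma A.1, almost surely, for each fixed $N$,
$$\sup_{g\in\mathcal H_N}\Big|r_n^{-1}\sup_{A\text{ pinned to }g}\nu_n(A)-\gamma\mathcal L_f(g)\Big|\le\gamma\eta_N+o(1).\tag{A.9}$$
If $g\in\mathcal H_N$ interpolates $h\in\mathcal H$, Jensen's inequality gives $\mathcal L_f(h)\le\mathcal L_f(g)+\eta_N$. Letting $N\to\infty$ yields $r_n^{-1}\sup_A\nu_n(A)\to\gamma J(f)$. For $\sup_A\{-\nu_n(A)\}$, take complements and apply this to the sample $\mathbf 1-X_i$, which has the same value of $J$. ∎

**Proof of Theorem 2.2.** The proof compares the estimator with local variational problems, in the manner of stochastic homogenization (Dal Maso and Modica, 1986). We work on a fixed event of probability one. After Step 1 the argument is deterministic, and all $o(\cdot)$ terms are uniform in location.

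*Step 1: Rescaling.* Let $k\equiv\lceil r_n^{-1/2}\rceil$, $Q_k\equiv(0,k)^2$, $\beta\equiv2^{-3/4}\gamma$, and $G(b)\equiv\sqrt{b_1b_2}$. On $Q_k$ define
$$e(z)\equiv k(\hat f_n-f)(z/k),\qquad a(z)\equiv-(\nabla f)(z/k),\qquad c(z)\equiv\beta\sqrt{f(z/k)},$$
and let $\nu(D)\equiv k^3\nu_n(D/k)$. The functions $a_1,a_2,c$ are bounded above and away from zero, and they vary by $o(1)$ over bounded distances. Let $\underline a>0$ be a lower bound for $a_1$ and $a_2$.

Let $\pi$ be $k^3$ times the law of $(kX,kY)$, with $(X,Y)$ from Lemma A.2. For $(x,y)$ drawn from $\pi$, call the segment from $y$ up to $x$ a *transport segment*. Define $\Pi$ and the measures $\lambda=(\lambda_1,\lambda_2)$ by
$$\Pi(u)\equiv\int\{u(x)-u(y)\}\,d\pi,\qquad\int\phi\,d\lambda_i\equiv\int\Big(\int_y^x\phi\,dz_i\Big)d\pi,$$
where $\int_y^x$ runs along the segment. Since $Y$ has a density and $X$ is discrete, $\lambda$ charges no horizontal or vertical line. We shall use four properties.

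**(P1)** For bounded measurable $u$, $\ \Pi(u)+\int eu=\nu(u)$.

**(P2)** If $y\le x$, then $e(x)-e(y)\le\int_y^xa\cdot dz$, with equality when both points lie on one transport segment.

These follow from the definitions and Lemma A.2. By (P2), $e-\psi$ is nondecreasing along transport segments whenever $\psi$ is $\underline a$-Lipschitz.

For the other two, note that $\log(n/k^2)\sim\frac12\log n$, $k^2\sqrt{\log n/n}\to0$, and $k^3\log n/n\to0$. So Lemma A.1 and (A.8) give, uniformly over rectangles $R\subset Q_k$ with bounded sides and $z\in R$,
$$\mathcal E(\nu,R)=c(z)\sqrt{|R|}+o(1),\qquad|\nu(R^-)|+|\nu(R)|=o(1).\tag{A.10}$$
Together with the same statement for the reflected sample, this gives $\sup_A|\nu(A\cap R)|\le C\sqrt{|R|}+o(1)$.

**(P3)** Let $R$ have sides at most one. If $|u|\le M$ on $R$ and $u(x)-u(y)\le M|x-y|$ for $y\le x$ in $R$, then $|\nu(u1_R)|\le CM\{\sqrt{|R|}+o(1)\}$.

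Indeed, $u$ is a difference of two decreasing functions bounded by $3M$ on $R$, and we integrate over their level sets.

For an open square $B\subset Q_k$ and $b\in(0,\infty)^2$, let $\mathcal U(B,b)$ be the set of measurable $u$ on $\mathbf R^2$ that vanish off $B$ and satisfy $u(x)-u(y)\le b\cdot(x-y)$ for all $y\le x$. Such a $u$ is bounded by $|b|$ times the side of $B$. Since $B$ is convex, it also satisfies
$$u(x)-u(y)\le\int_y^x1_B\,b\cdot dz\qquad(y\le x).\tag{A.11}$$

**(P4)** Uniformly over squares of bounded side, $z\in B$, and $b$ in compact subsets of $(0,\infty)^2$,
$$\sup_{u\in\mathcal U(B,b)}\nu(u)=c(z)G(b)|B|+o(1).$$

To prove this, let $H_s\equiv\{z:b\cdot z<s\}$. The line $b\cdot z=s$ meets $B$ in the falling diagonal of a rectangle $R_s\subset B$, possibly empty. For $u\in\mathcal U(B,b)$, the lower set $A^s\equiv\{z:b\cdot z-u(z)<s\}$ agrees with $H_s$ off $B$. For almost every $s$, it therefore agrees with $H_s$ off the closure of $R_s$. Moreover,
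$$u=\int(1_{A^s}-1_{H_s})\,ds .$$
Conversely, this formula defines a member of $\mathcal U(B,b)$ whenever the lower sets $A^s$ agree with $H_s$ off $R_s$. Optimal sets can be chosen measurably in $s$, since inside $R_s$ each is generated by a subset of the sample. Hence the supremum is $\int\mathcal E(\nu,R_s)\,ds+o(1)$. As $\int\sqrt{|R_s|}\,ds=G(b)|B|$, (P4) follows from (A.10).

By (A.11), $b\cdot\lambda(B)\ge\Pi(u)$ for $u\in\mathcal U(B,b)$. So (P1) and (P4) imply that a square $B$ of side $\delta$ satisfies
$$b\cdot\lambda(B)\ge c(z)G(b)|B|-|b|\,\delta\int_B|e|-o(1).\tag{A.12}$$

Finally, (P1)–(P4) are preserved if we reflect $z\mapsto k\mathbf 1-z$, change the signs of $e$ and $\nu$, and exchange the ends of each transport segment. We refer to this as *symmetry*.

*Step 2: For each $\delta\in(0,1]$ there is $C_\delta$ such that, for large $n$, $e\le C_\delta$ on $\{z\ge\delta\mathbf 1\}$.*

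Fix $z_0\ge\delta\mathbf 1$ and put
$$\psi\equiv\underline a|z-z_0|,\qquad V\equiv\min\{1,\exp(e-\psi)\},\qquad\omega\equiv\min(1,z_1)\min(1,z_2).$$
The function $u\equiv\omega^8V$ is nondecreasing along transport segments, so $\int eu\le\nu(u)$ by (P1).

By (P2), $V(y)\ge V(x)\exp(-C|x-y|)$ for $y\le x$. Hence (P3) applies on each unit grid square $B$, with $M=C\sup_B\omega^7V$. The rectangle with upper corner $x$ and sides $\min(1,x_i)/2$ has area $\omega(x)/4$. On it, $\omega\ge\omega(x)/4$ and $V\ge V(x)/C$. So $M$ is at most $C$ times the integral of $\omega^6V$ over $B$ and its neighbors. Summing over $B$, we obtain a constant $C'$ with
$$\int(\omega^2e-C')\,\omega^6V\le0 .$$

Where $e\le\psi/2$, the negative part of the integrand is at most $C\exp(-\psi/2)$. Where $e>\psi/2$, it vanishes unless $\omega^2<2C'/\psi$. It is thus at most $C(1+\psi)^{-3}$, which is integrable over the plane. Consequently
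$$\int(\omega^2e-C')_+\,\omega^6V\le C.$$
On the square $[z_0-\delta\mathbf 1/2,z_0]$ we have $\omega\ge\delta^2/4$ and $e-\psi\ge e(z_0)-C$. This forces $e(z_0)\le C_\delta$.

*Step 3: For each $\epsilon>0$ there is $K$ such that, for large $n$,*
$$e\le\epsilon\ \text{ on }\{z\ge K\mathbf 1\},\qquad e\ge-\epsilon\ \text{ on }\{z\le(k-K)\mathbf 1\}.\tag{A.13}$$

By symmetry it suffices to prove the first bound. Let $C_0\ge1$ bound $e$ on $\{z\ge\mathbf 1\}$. Fix $\kappa\in(0,1/4)$, put $\rho\equiv(C_0+1)/(\kappa\underline a)$, and take $z_0\ge(2\rho+1)\mathbf 1$. Let $B$ be the open square of side $2\rho$ centered at $z_0$, shifted down or left just enough to fit in $Q_k$. Then $B\subset\{z\ge\mathbf 1\}$. Put $a_0\equiv a(z_0)$, $g_0\equiv c(z_0)G(a_0)$, and
$$w\equiv(e-\kappa\underline a|z-z_0|)_+1_B,\qquad u\equiv w^5,\qquad H\equiv5w^4\le M\equiv5C_0^4 .$$

The function $w$ vanishes near each side of $B$, except possibly a side on the top or right edge of $Q_k$. Across such a side $u$ can only jump down. For large $n$, (P2) and the chain rule therefore give
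$$u(x)-u(y)\le(1+2\kappa)\int_y^xH\,a_0\cdot dz\quad(y\le x),\tag{A.14}$$
$$\Pi(u)\ge(1-2\kappa)\int H\,a_0\cdot d\lambda .\tag{A.15}$$

Divide $B$ into open squares $B_j$ of a small side $\delta$. Let $H_j^+$ and $H_j^-$ be the supremum and infimum of $H$ on $B_j$. The function $H-C(z_1+z_2)$ is decreasing on $B$, so its oscillations telescope along rising diagonals. This gives
$$\sum_j(H_j^+-H_j^-)|B_j|\le C_\kappa\delta .$$

For any $v_j\in\mathcal U(B_j,a_0)$, (A.11) and (A.14) show that
$$\frac{u}{1+2\kappa}+\sum_j(M-H_j^+)\,v_j\in\mathcal U(B,Ma_0).$$
Choose each $v_j$ nearly optimally, and apply (P4) to $B$ and to the $B_j$. The terms involving $M$ cancel, leaving
$$\nu(u)\le(1+2\kappa)\,g_0\sum_jH_j^+|B_j|+o(1).$$
If $H_j^->0$, then $0\le e\le C_0$ on $B_j$. So (A.12) and (A.15) give
$$\Pi(u)\ge(1-2\kappa)(g_0-C\delta)\sum_jH_j^-|B_j|-o(1).$$
Subtracting and using (P1),
$$\int w^6\le\int eu\le C\kappa\int w^4+C_\kappa\delta+o(1).$$

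Now $C\kappa w^4\le w^6/2+C''\kappa^3$ and $|B|\le C\kappa^{-2}$. For small $\delta$ and large $n$, it follows that $\int w^6\le C\kappa$. On the other hand, $w(z)\ge e(z_0)-C|z-z_0|$ for $z\le z_0$ in $B$, so $e(z_0)_+^8\le C\int w^6$. As $\kappa$ is arbitrary, (A.13) follows.

*Step 4: For each $\epsilon>0$ there is $K$ such that, for large $n$, every unit square $B$ at distance at least $K$ from $\partial Q_k$ satisfies*
$$|\lambda(B)-\beta\Lambda(z_0/k)|\le\epsilon\qquad(z_0\in B),\tag{A.16}$$
*where $\Lambda=(\Lambda_1,\Lambda_2)$.*

Otherwise there is a subsequence of violating squares whose distance from $\partial Q_k$ tends to infinity. We may assume that $a(z_0)\to a_*$ and $c(z_0)\to c_*$. By Step 3, $|e|\le\epsilon_n$ within distance one of $B$, for some positive $\epsilon_n\to0$. Then (A.12) gives
$$\liminf b\cdot\lambda(B)\ge c_*G(b)\qquad\text{for all }b\in(0,\infty)^2.$$

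For small $\kappa>0$, let $B^+$ be the concentric open square of side $1+2\kappa$, and set
$$u\equiv\big(e+2\epsilon_n-\kappa\underline a\operatorname{dist}(\cdot,B)\big)_+1_{B^+}.$$
For large $n$, $u$ vanishes near $\partial B^+$ and belongs to $\mathcal U(B^+,(1+2\kappa)a_*)$. It is nondecreasing along transport segments and equals $e+2\epsilon_n$ on $B$, so $\Pi(u)\ge(1-\kappa)\,a_*\cdot\lambda(B)$. Also $\int eu\to0$. Using (P1) and (P4) and letting $\kappa\downarrow0$, we get
$$\limsup a_*\cdot\lambda(B)\le c_*G(a_*).$$

Thus $\lambda(B)$ is bounded. For any limit point $l$, the function $b\mapsto b\cdot l-c_*G(b)$ is nonnegative and vanishes at $a_*$. Hence $l=c_*\nabla G(a_*)$. This is the limit of $\beta\Lambda(z_0/k)$, a contradiction.

*Step 5: For each fixed $K\ge1$, uniformly over rectangles $R\subset Q_k$ with sides at most $K$,*
$$\int_R|e|+\lambda_1(R)+\lambda_2(R)=o(k).\tag{A.17}$$

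Fix $\delta\in(0,1)$. The strip $S\equiv\{z\in Q_k:\min_iz_i<\delta\}$ is a disjoint union of at most $2k$ rectangles, each with sides at most one and area at most $\delta$.

First take $u\equiv\min\{1,(e-C_\delta)_+\}$. It is nondecreasing along transport segments and vanishes off $S$ by Step 2. By (P1) and (P3),
$$\int_Re_+\le(C_\delta+1)K^2+\int eu\le C\sqrt\delta\,k+o(k).$$

Next, let $\chi$ rise linearly from $0$ to $1$ over an interval of length $K$ containing the $i$th side of $R$, and be constant on either side of it. Take
$$u\equiv\chi(z_i)\min\big\{1,(1+e-\underline a\operatorname{dist}(z,R))_+\big\}.$$
Both factors are nondecreasing along transport segments, and the second equals one on $R\cap\{e\ge0\}$. So $\lambda_i(R\cap\{e\ge0\})\le K\,\Pi(u)$. By Step 2, the set $\{u>0\}$ lies in the union of $S$ and a bounded neighborhood of $R$, and $e>-1$ on it. By (P1) and (P3),
$$\Pi(u)\le\nu(u)+|\{u>0\}|\le C\sqrt\delta\,k+o(k).$$
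Let $\delta\downarrow0$, and use symmetry for the set $\{e\le0\}$. This proves (A.17).

*Step 6: Conclusion.* By (P1) and Lemma A.1, uniformly in $z$,
$$D(z)\equiv k^3(\hat{\mathbb F}_n-\mathbb F_n)(z/k)=-\Pi(1_{(0,z]})=\int_{(0,z]}e+o(k).\tag{A.18}$$
Note that $D\ge0$ and $k^2r_n\to1$.

Fix $\epsilon>0$, and let $K$ exceed by two the constants in (A.13) and (A.16). Let $z\in[K,k-K]^2$. By (A.13), (A.17) and (A.18), $D$ varies by at most $C\epsilon k+o(k)$ over $z+[0,1]^2$. Its average over that square is $-\Pi(\chi_1\chi_2)$, where $\chi_i$ is the function of the $i$th coordinate that falls linearly from $1$ to $0$ on $[z_i,z_i+1]$. By the definition of $\lambda$ and (A.17), this average equals
$$\lambda_1\big([z_1,z_1+1]\times(0,z_2]\big)+\lambda_2\big((0,z_1]\times[z_2,z_2+1]\big)+o(k).$$
Apply (A.17) to the ends of these two strips and (A.16) to the unit squares in between. The resulting Riemann sums give
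$$|D(z)/k-\beta\,\Xi_f(z/k)|\le C\epsilon+o(1)\qquad\text{on }[K,k-K]^2.\tag{A.19}$$
This proves convergence on compact subsets of $Q$.

For any other $z$, move each coordinate in turn to the nearest point of $[K,k-K]$. Apply (A.13) with $\epsilon/K$ in place of $\epsilon$. Raising a coordinate to $K$ adds to $(0,z]$ a strip of width at most $K$, on which $e\ge-\epsilon/K$ outside a rectangle with bounded sides. Lowering one to $k-K$ removes such a strip, on which $e\le\epsilon/K$ outside a rectangle with bounded sides. By (A.17) and (A.18), each move decreases $D$ by at most $\epsilon k+o(k)$.

Together with (A.19), this gives $\sup D/k\to\beta\|\Xi_f\|_\infty$. The case $p<\infty$ follows by bounded convergence. ∎

**Proof of Theorem 2.3.** Put $u_n\equiv(\hat f_n-1)/(\gamma r_n)$ and fix $v\in\mathbf R$. By Lemma A.2, the lower set $\{u_n>v\}$ maximizes
$$A\mapsto\nu_n(A)/(\gamma r_n)-v|A|,$$
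and the maximum is $\int(u_n-v)_+$. Consider
$$I_v(h)\equiv\int_0^1\sqrt{1-h'^2}\,dt-v\Big(\frac12+2\int_0^1h\,dt\Big).$$
This functional is strictly concave and upper semicontinuous on $\mathcal H$, which is compact in the uniform norm. Its Euler equation is solved by $h'/\sqrt{1-h'^2}=v(2t-1)$. So its unique maximizer is
$$h_v(t)=\frac{\sqrt{1+v^2(2t-1)^2}-\sqrt{1+v^2}}{2v},\qquad h_0=0 .$$

Let $\hat h$ be the boundary function of $\{u_n>v\}$, and let $g\in\mathcal H_N$ interpolate it. Two sets pinned to the same polygon differ in area by at most $2/N$. Apply (A.9), with $\eta_N=0$, to $g$ and to the interpolant of $h_v$. This gives
$$I_v(h_v)-C|v|/N-o(1)\le\int(u_n-v)_+\le I_v(g)+C|v|/N+o(1).$$
Let $n\to\infty$ and then $N\to\infty$. Almost surely, for every $v$, $\hat h\to h_v$ uniformly and $\int(u_n-v)_+\to I_v(h_v)$.

Substituting $2t-1=x_1-x_2$ and $2h_v=x_1+x_2-1$ shows that the graph of $h_v$ is the curve $\{u_0=v\}$. Moreover,
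$$u_0=\tfrac12(q-q^{-1}),\qquad q=\sqrt{\frac{(1-x_1)(1-x_2)}{x_1x_2}},$$
so $u_0$ is continuous and strictly decreasing. Hence $u_n\to u_0$ pointwise. By monotonicity, the convergence is uniform on compact sets.

Since $\int u_n=0$, we have $\int|u_n|\to2I_0(0)=2$. The substitution $x_i=\sin^2\alpha_i$ gives
$$\int|u_0|=2\iint_{\alpha_1,\alpha_2>0,\ \alpha_1+\alpha_2<\pi/2}(\cos2\alpha_1+\cos2\alpha_2)\,d\alpha_1d\alpha_2=2 .$$
Scheffé's lemma yields convergence in $L^1$. Finally, $\int_{(0,x]}u_0=\Xi_0(x)$, and $\|\mathbb F_n-F\|_\infty=o(r_n)$ by Lemma A.1. ∎

**Proof of Theorem 3.1.** By Theorem 2.3, the critical value divided by $r_n$ tends to $\gamma\|\Xi_0\|_p$. By Theorem 2.2, the statistic divided by $r_n$ tends in probability to $2^{-3/4}\gamma\|\Xi_f\|_p$. Contiguity preserves convergence in probability to a constant. ∎

It remains to prove the two auxiliary results. The first uses the following consequence of Talagrand (1996). Let $Z_1,\ldots,Z_n$ be i.i.d., and let $S=\sup_g\sum_i\{g(Z_i)-Eg(Z_i)\}$. Here $g$ ranges over countably many functions that are bounded by one and vanish off a fixed set of probability $q$. Then
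$$\Pr\big(|S-ES|>C(\sqrt{nqt}+t)\big)\le Ce^{-t}.\tag{A.20}$$
Letting $n\to\infty$ with $nq$ fixed gives the same bound for marked Poisson processes. Within a fixed rectangle, our suprema over lower sets almost surely reduce to countable suprema over rational staircases.

**Lemma A.1.** *Let $\zeta$ be as in model 1 or 2 with intensity $m\ge3$, or let $\zeta=n\nu_n$ and $m=n\ge3$ under Assumption 2.1. Put $\vartheta(v)\equiv\sqrt{mv\log m}+\log m$. There is a random variable $\xi$, with $\Pr(\xi>Ct)\le Cm^{-2t}$ for $t\ge1$, such that*
$$|\zeta(D)|\le\xi\,\vartheta(|D|),\qquad|\mathcal E(\zeta,R)-E\,\mathcal E(\zeta,R)|\le\xi\,\vartheta(|R|)$$
*for all triangles $D$ and rectangles $R$ in $Q$. In particular $E\xi\le C$. For $\zeta=n\nu_n$, almost surely $\xi\le C$ for all large $n$, and*
$$T_1\big(n|R|\inf_Rf\big)-C\sqrt n\,|R|\le E\,\mathcal E(\zeta,R)\le T_1\big(n|R|\sup_Rf\big)+C\sqrt n\,|R| .$$

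*Proof.* There are $O(m^6)$ triangles and rectangles with vertices on the grid of mesh $1/\lceil m\rceil$. For these, apply (A.20) with $8t\log m$ in place of $t$ and take a union bound.

Moving arbitrary vertices to the grid changes $\zeta(D)$ or $\mathcal E(\zeta,R)$ by at most twice the total variation of $\zeta$ on five strips of width $C/m$ around segments between grid points. There are $O(m^4)$ such strips, each with bounded expected count. By (A.20), all their counts are at most $Ct\log m$ with the required probability.

For the last display, replacing $n$ by a Poisson sample size changes the expectation by at most $\sqrt n\,P(R)$. For centered Poisson noise, the expectation is monotone in the intensity by Jensen's inequality. ∎

We use the version of the estimator given by $\hat f_n=\max_i\hat f_n(X_i)1_{(0,X_i]}$, which is bounded. Let $\hat P_n$ be the law with this density.

**Lemma A.2.** *There is a pair $(X,Y)$ with $X\sim\mathbb P_n$ and $Y\sim\hat P_n$ such that $Y\le X$ and $\hat f_n$ is constant on the segment joining them. For every real $s$, the set $\{\hat f_n>s\}$ maximizes $\mathbb P_n(A)-s|A|$ over lower subsets of $Q$, and the maximum is $\int_Q(\hat f_n-s)_+$.*

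*Proof.* If $g\ge0$ is bounded and decreasing, then $\hat f_n(1+tg)$ is decreasing for $t\ge0$. For $g=\hat f_n$, this also holds for small $t<0$. Normalizing and differentiating the log-likelihood at $t=0$ gives $\mathbb P_ng\le\hat P_ng$, with equality for $g=\hat f_n$.

By Strassen (1965), these inequalities yield a coupling with $Y\le X$. Then $\hat f_n(Y)\ge\hat f_n(X)$ and the two sides have the same mean, so they are equal almost surely. By monotonicity, $\hat f_n$ is constant on the segment.

Hence $\mathbb P_n(A)\le\hat P_n(A)$ for every lower set, with equality for $\{\hat f_n>s\}$. That set maximizes $\hat P_n(A)-s|A|$, which proves the second claim. ∎
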